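# Beyond Linear Gossip: Robust Decentralized SGD Matches a Trusted Server at Constant Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD is commonly protected against faulty clients by trimming the extreme values each client receives. The mixing weights then depend on the noise, and the network average is no longer conserved. Existing guarantees for trimming on sparse networks therefore do not improve with the number of clients. We show that on expanders the algorithm itself does. On vertex-transitive expanders of constant degree with $m$ clients, $f$ of them Byzantine, trimmed-mean gossip with stepsize $\eta$ and symmetric noise has error of order $\eta+\sqrt{\eta/m}+f/m$ on smooth strongly convex objectives. With $N$ observations per client it attains $1/\sqrt{mN}+f/(m\sqrt N)$, the minimax rate of a trusted server, plus a term $1/N$ that vanishes for Gaussian data. A client's error converges to a nonlinear local field plus an independent Gaussian consensus term. The linear speedup holds for every rule that spreads its weight over more neighbors than the second adjacency eigenvalue, and this threshold is sharp within a factor of two. The median lies below the threshold. A conditioning argument shows that it keeps the speedup up to logarithms at polylogarithmic degree.

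## 1 Introduction

In decentralized stochastic gradient descent (DSGD), every client takes a gradient step and then combines its neighbors' iterates. Li, Lei and Wu (2026) describe the error of a single client when this combination is linear. On a large well-connected network the error has a consensus part of variance $\eta/m$ and a local part of variance $\eta^2$. On tori of dimension at least three, they identify the local part as a harness process in the sense of Hammersley (1967). Their analysis rests on an exact noise filter generated by a doubly stochastic matrix.

One faulty client can move a linear average anywhere, so robust protocols use a trimmed mean or a median instead. With a trusted server, the statistical price is known. If $f$ of $m$ clients are Byzantine and each holds $N$ observations, the optimal error in fixed dimension is

$$
\frac1{\sqrt{mN}}+\frac{f}{m\sqrt N} \tag{1}
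$$

(Yin et al., 2018). We ask whether local trimming can reach (1) when each client hears only a bounded number of neighbors. There is then no exact filter. A client's neighbors differ by an amount comparable to one noise step, so trimming stays nonlinear however small the stepsize is.

Two direct arguments fall short. Treating the difference between the trimmed and ordinary means as an error gives a bound that does not decrease with $m$. Treating the attack as a perturbation in Euclidean norm gives $\sqrt{f/m}$ in place of $f/m$. We instead prove that the data-dependent influence weights stay spread over the network. We then expand the attacked system around the unattacked one and show that the remainder is quadratic and concentrated near the attackers.

**Contributions.**

- *Linear speedup for nonlinear rules.* A spectral condition gives every client variance $O(\eta^2+\eta/m)$, for trimmed means, medians of means and heterogeneous scalar objectives (Theorem 2).
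- *The server rate at constant degree.* The attack enters through the global fraction $f/m$, even when some neighborhoods contain a fixed fraction of attackers. This yields (1) (Theorem 3 and Corollary 4).
- *A nonlinear local limit law.* The decomposition into a local field and an independent Gaussian survives trimming (Theorem 5).
- *The median.* Its pathwise influence sits on one client at each lag. After conditioning on alternate rounds, the influence spreads (Theorem 6).

**Scope and related work.** We assume a fixed expander and synchronous rounds. Iterated trimming goes back to Dolev et al. (1986), and its representation by stochastic matrices to Vaidya (2012). Giving up $O(f)$ honest clients on a bounded-degree network is the almost-everywhere principle of Dwork et al. (1988) and Upfal (1994).

The closest statistical result is that of Fang, Yang and Bajwa (2022). Their rate involves the squared norm of an unknown probability vector, bounded only between order $1/m$ and $1$. The robust gossip guarantees of He, Karimireddy and Jaggi (2022), Wu, Chen and Ling (2023), and Gaucher, Dieuleveut and Hendrikx (2025) depend on the worst local contamination. Rules that clip each edge symmetrically conserve the honest sum, which removes the main difficulty treated here. For linear gossip, see also Versini, Mangold and Dieuleveut (2026) and Takezawa, Koloskova and Stich (2026). Chatterjee (2023) represents the derivatives of monotone growth models by backward random walks and obtains a logarithmic variance gain on lattices. We use the same representation. We know of no earlier proof of either term of (1) for trimmed gossip at bounded degree.

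## 2 Problem setting and influence weights

The $m$ clients occupy a simple $\Delta$-regular graph, and $W$ is its adjacency matrix divided by $\Delta$. For $v\in\mathbb R^m$ write

$$
u=\mathbf 1^\top/m,\qquad \bar v=uv,\qquad v^\perp=v-\bar v\mathbf 1 .
$$

Let $\lambda>0$ satisfy $\|Wv^\perp\|_2\le\lambda\|v^\perp\|_2$ for all $v$. Nonbipartite Ramanujan graphs allow $\lambda=2\sqrt{\Delta-1}/\Delta$. Those of Lubotzky, Phillips and Sarnak (1988) and Morgenstern (1994) are vertex-transitive and have girth tending to infinity.

All clients start at the same deterministic $\theta_0\in\mathbb R^p$. Round $t$ consists of

$$
y_{j,t}=\theta_{j,t}-\eta g_{j,t},\qquad \theta_{i,t+1}=\Phi_i(y_t), \tag{2}
$$

where the rule $\Phi:\mathbb R^m\to\mathbb R^m$ is applied to each coordinate. Let $\mathcal J_\kappa$ be the convex set of row-stochastic matrices with $0\le J\le\kappa W$ entrywise. We call $\Phi$ **$\kappa$-diffuse** if for all $y,y'$ there is $J\in\mathcal J_\kappa$ with

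$$
\Phi(y)-\Phi(y')=J(y-y'). \tag{3}
$$

A continuous piecewise linear rule whose pieces lie in $\mathcal J_\kappa$ has this property, by integration along a segment.

The **trimmed mean** drops the $b$ largest and $b$ smallest neighbor values and averages the rest. It has $\kappa=\Delta/(\Delta-2b)$. The median of the means of $\kappa$ equal groups is also $\kappa$-diffuse. The plain median has $\kappa=\Delta$.

The matrices in (3) depend on the noise, and their columns need not sum to one. The following bounds hold for all of them at once.

**Lemma 1 (Spreading and contraction).** *Let $J\in\mathcal J_\kappa$.*

*(i) Every nonnegative row vector $\pi$ satisfies $\|\pi J\|_2\le\kappa\lambda\|\pi\|_2+\kappa m^{-1/2}\|\pi\|_1$.*

*(ii) If $q\ge2$ and $\kappa\lambda^{2/q}<1$, then $\|uJ_1\cdots J_n\|_q\le Cm^{1/q-1}$ for all $n$ and all $J_1,\dots,J_n\in\mathcal J_\kappa$. The constant depends only on $\kappa,\lambda,q$.*

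*(iii) Put $\rho=\lambda+\sqrt{\kappa-1}$. Then $\|(Jv)^\perp\|_2\le\rho\|v^\perp\|_2$ for all $v$, and $\|cJ\|_2\le\rho\|c\|_2$ for every row vector $c$ with $c\mathbf 1=0$.*

A real random variable $\xi$ has *Poincaré constant* $K$ if $\operatorname{Var}\psi(\xi)\le K\,\mathbb E\psi'(\xi)^2$ for all Lipschitz $\psi$. Gaussian, Laplace and uniform laws qualify. The property implies finite moments of all orders. It extends to independent families, with the same constant and the squared gradient norm on the right.

## 3 When robust gossip keeps the linear speedup

We first consider scalar objectives without attackers. The objectives may differ between clients, and the graph needs no symmetry.

**Theorem 2 (Linear speedup).** *Let $g_{j,t}=F_j'(\theta_{j,t})+\sigma\xi_{j,t}$, where $0<\mu\le F_j''\le1/\eta$ and the $\xi_{j,t}$ are independent with Poincaré constant $K$. If $\Phi$ is $\kappa$-diffuse and $\beta=\kappa\lambda<1$, then for every client $i$ and horizon $T$,*

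$$
\operatorname{Var}(\theta_{i,T})\le 2K\sigma^2\left\{\frac{\kappa\,\eta^2}{(1-\beta^2)\Delta}+\frac{\kappa^2\,\eta}{(1-\beta)^2\mu m}\right\}.
$$

These are the local and consensus orders of linear gossip. On a Ramanujan graph, a rule that averages $k=\Delta/\kappa$ values qualifies when $k>2\sqrt{\Delta-1}$. A client may thus discard all but about $2\sqrt\Delta$ of its messages.

Within the class of diffuse rules, the threshold is sharp up to the factor two. For every integer $k<\sqrt{\Delta-1}$, a random regular graph carries a $(\Delta/k)$-diffuse rule whose variance exceeds $\eta/m$ by a power of $m$ (Appendix B.3).

## 4 Byzantine clients and vector objectives

From now until Section 6, $\Phi$ is the trimmed mean. A fixed set of $f$ clients is Byzantine. They may send arbitrary values, different for each neighbor. These values may depend on all data and on all noise up to and including the current round.

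Let $B$ be the smallest set that contains the Byzantine clients and is such that every client outside it has at most $b$ neighbors in it. If each honest client has at most $b$ Byzantine neighbors, then $|B|=f$. For an arbitrary placement, with $\gamma=b/\Delta$,

$$
\lambda\le\gamma/3\ \text{ and }\ f\le\gamma m/4\quad\Longrightarrow\quad |B|\le2f. \tag{4}
$$

Let $F:\mathbb R^p\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $\theta^\star$. We measure the error of the clients' own iterates,

$$
\mathrm{Err}_t=\Big(\frac1m\sum_{i\notin B}|\theta_{i,t}-\theta^\star|^2\Big)^{1/2}.
$$

**Assumption 1 (Network).** The graph is vertex-transitive, and some $q\ge2$ satisfies

$$
\kappa\lambda^{2/q}<1,\qquad \Delta\rho^{2(q-1)}<1 .
$$

On vertex-transitive Ramanujan graphs this holds for $\Delta=18$, $b=1$, $q=10$. It also holds for every $\Delta\ge3600$ with $b=\lceil\Delta/10\rceil$ and $q=2\log\Delta$. In the second case, (4) covers every placement of up to $m/40$ attackers.

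**Assumption 2 (Gradients).** For $j\notin B$,

$$
g_{j,t}=\nabla F(\theta_{j,t})+\sigma(\xi_{j,t}+\tau\zeta_j)+r_{j,t},\qquad 0\le\tau\le1 .
$$

The offsets $\zeta_j$ are i.i.d. The innovations $\xi_{j,t}$ are i.i.d., and those of round $t$ are independent of the history $\mathcal F_t$, which includes the offsets. Every coordinate of $\xi$ and $\zeta$ is symmetric with Poincaré constant $K$. Every coordinate of $\xi$ has a density bounded by $K$. The remainder $r_t$ and the messages of round $t$ are $\mathcal F_{t+1}$-measurable.

Coordinates may be dependent. The offsets describe heterogeneous clients or finite local datasets. The remainder absorbs asymmetry and state dependence of the noise.

**Theorem 3 (Error under attack).** *Under Assumptions 1 and 2 there are $\eta_0,\ell_0,C>0$, depending only on $\Delta,b,\lambda,q,K,\mu,L,p$, with the following property. Suppose $\eta\le\eta_0$ and, for all $t$,*

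$$
\mathbb E\Big(\frac1m\sum_{j\notin B}|r_{j,t}|^2\Big)^{1/2}\le\delta+\ell_0\,\mathbb E\,\mathrm{Err}_t .
$$

*Then for every attack and every $T$,*

$$
\mathbb E\,\mathrm{Err}_T\le\Big(1-\frac{\eta\mu}2\Big)^T|\theta_0-\theta^\star|
+C\sigma\Big(\eta+\sqrt{\frac\eta m}+\frac\tau{\sqrt m}+\frac{|B|}m\Big)+C\delta .
$$

Some charge for asymmetry is unavoidable, since trimming skewed noise creates a bias even at a server (compare Karimireddy, He and Jaggi, 2021). Averaging local observations makes this charge small.

Suppose each honest client holds $N$ observations, i.i.d. within and across clients, with empirical risk $\widehat F_j$ and population risk $F$. Assume each coordinate of the sample gradient at $\theta^\star$ is centered, with variance at most $s^2$ and kurtosis at most $K_4$. Clients use

$$
g_{j,t}=\nabla\widehat F_j(\theta_{j,t})+sN^{-1/2}\xi_{j,t}
$$

with injected standard Gaussian noise. Let $\mathcal E$ be the event that $\nabla\widehat F_j-\nabla F$ is $\ell_0$-Lipschitz for every honest $j$.

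**Corollary 4 (The server rate).** *Under Assumption 1, take $\eta=\min(\eta_0,m^{-1/2})$. Take $T$ large enough that the initial term in Theorem 3 is at most $s/\sqrt{mN}$. Then, with $C$ also depending on $K_4$,*

$$
\mathbb E[\mathrm{Err}_T\mathbf 1_{\mathcal E}]\le Cs\Big(\frac1{\sqrt{mN}}+\frac{|B|}{m\sqrt N}+\frac1N\Big).
$$

*The last term is absent if the sample gradient at $\theta^\star$ is Gaussian.*

The event $\mathcal E$ always holds for mean estimation. For least squares with bounded features, Hoeffding's inequality bounds its failure probability by $2mp^2e^{-cN}$.

For Gaussian mean estimation, Yin et al. (2018, Observation 1) show that every algorithm, even one with a server, has error at least a constant times (1) with constant probability. In fixed dimension, Corollary 4 is therefore minimax optimal for that problem whenever $|B|\le2f$.

## 5 The local limit law

On the infinite $\Delta$-regular tree with root $o$, consider the nonlinear harness

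$$
X_{t+1}=\Phi(X_t-\xi_t).
$$

Let $\mathcal H_k$ be its value at $o$ at time $0$ when it starts from zero at time $-k$.

**Theorem 5 (Nonlinear local field and Gaussian consensus).** *Consider graphs satisfying Assumption 1 with fixed parameters and girth tending to infinity. Let $F(\theta)=h(\theta-\theta^\star)^2/2$ and $\theta_0=\theta^\star$. Let Assumption 2 hold with $\tau=0$, $r=0$ and a fixed innovation law. Suppose*

$$
\eta\to0,\qquad \eta T\to\infty,\qquad m\eta\to\varrho\in[0,\infty],\qquad |B|/m=o\big(\eta+\sqrt{\eta/m}\big).
$$

*Then $\mathcal H_k$ converges in $L^2$ to a limit $\mathcal H$. There is also a constant $V<\infty$, determined by $\Delta$, $b$ and the innovation law, such that a uniformly chosen client $i$ satisfies*

$$
\frac{\theta_{i,T}-\theta^\star}{\sigma\eta}\Rightarrow\mathcal H+\sqrt{\frac V{2h\varrho}}\,\mathsf N\quad(\varrho>0),
\qquad
\frac{\theta_{i,T}-\theta^\star}{\sigma\sqrt{\eta/m}}\Rightarrow\sqrt{\frac V{2h}}\,\mathsf N\quad(\varrho=0).
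$$

*Here $\mathsf N$ is standard normal and independent of $\mathcal H$. If the innovation has finite Fisher information $I$, then $V\ge1/I$.*

Without attackers, transitivity gives the same limit at every client. The form of the statement, and the use of disjoint time windows to prove independence, follow the linear transition theorem of Li, Lei and Wu (2026).

## 6 The median

The median copies a single neighbor. Its pathwise influence at each lag is a point mass, and the argument for Theorem 2 gives only the variance of an isolated client. However, the identity of the copied neighbor is almost invisible once the next innovations have been added. This restores the spreading.

**Theorem 6 (Median gossip).** *There are absolute constants $m_0$ and $C$ with the following property. Let the graph have $m\ge m_0$ clients, no four-cycles, odd degree $\Delta\ge\log^5(mT)$ and $\lambda\le3/\sqrt\Delta$. Let $\Phi$ be the median. Let $g_{j,t}=h(\theta_{j,t}-\theta^\star)+\sigma\xi_{j,t}$, with independent standard Gaussian innovations and $0<\eta h\le1$. Without attackers, every client satisfies*

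$$
\mathbb E(\theta_{i,T}-\theta^\star)^2\le(1-\eta h)^{2T}(\theta_0-\theta^\star)^2+C\sigma^2\Big(\eta^2+\frac{\Delta\,\eta}{hm}\Big).
$$

For $\Delta$ of order $\log^5(mT)$, this is a linear speedup up to logarithms.

## 7 Discussion

Double stochasticity is not needed for a network to average its noise. Expansion and a cap on the weight of each neighbor are enough. Under Assumption 1, each attacker also has only an $O(1/m)$ effect on the consensus, although it has a fixed effect on its neighbors.

The constants in Theorem 3 depend on the degree and the dimension and are not optimized. Corollary 4 is optimal in statistical error, and we make no such claim for its number of rounds. We do not treat the median at bounded degree or under attack. Tori are also outside the argument, because they lack a uniform spectral gap.

## Appendix A. Roadmap and notation

| Result | Proof | Main ingredients |
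|---|---|---|
| Lemma 1, Theorem 2 | Appendix B | Positivity, expansion, interpolation |
| Effect of the attack | Appendix C | Linearization, rarity of rank changes, finite propagation speed |
| Theorem 3, Corollary 4 | Appendix D | Comparison with a harness without drift |
| Theorem 5 | Appendix E | Finite-memory approximation |
| Theorem 6 | Appendix F | Conditioning on alternate rounds |

Constants $c,C$ may change from line to line. They never depend on $m$, $T$, $\eta$, $\sigma$, $B$ or the attack. The local oscillation of $v\in\mathbb R^m$ is $\omega_i(v)=\max_{j,l\sim i}|v_j-v_l|$. Since $\omega_i(v)\le2\max_{j\sim i}|v_j^\perp|$,

$$
\sum_i\omega_i(v)^2\le4\Delta\|v^\perp\|_2^2. \tag{A.1}
$$

Any two weighted averages of $v$ over the neighbors of $i$ differ by at most $\omega_i(v)$.

## Appendix B. Spreading of influence

### B.1 Proof of Lemma 1

(i) We have $0\le\pi J\le\kappa\pi W$, and $\|\pi W\|_2\le\lambda\|\pi\|_2+m^{-1/2}\|\pi\|_1$.

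(ii) Let $\pi$ be a probability vector and $A=\{j:\pi_j>M/m\}$, so that $|A|\le m/M$. The operator $v\mapsto(v\mathbf 1_A)W$ has norm at most $\lambda+M^{-1/2}$ on $\ell^2$ and at most one on $\ell^\infty$. Riesz–Thorin interpolation bounds its norm on $\ell^q$ by $(\lambda+M^{-1/2})^{2/q}$. The entries of $(\pi\mathbf 1_{A^c})W$ are at most $M/m$. Hence

$$
\|\pi J\|_q\le\kappa(\lambda+M^{-1/2})^{2/q}\|\pi\|_q+\kappa Mm^{1/q-1}.
$$

Choose $M$ so that the first coefficient is below one. Since $\pi J$ is again a probability vector, the bound can be iterated from $\pi=u$.

(iii) Fix $i$ and let $j$ be a uniform neighbor. The variable $\Delta J_{ij}$ has mean one and lies in $[0,\kappa]$, so its variance is at most $\kappa-1$. Its covariance with $v_j$ equals $((J-W)v)_i$. Thus

$$
((J-W)v)_i^2\le(\kappa-1)\sum_jW_{ij}v_j^2 .
$$

Summing over $i$ gives $\|Jv^\perp\|_2\le\rho\|v^\perp\|_2$. The first claim follows from $J\mathbf 1=\mathbf 1$. The second follows from $cJv=cJv^\perp$. ∎

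### B.2 Proof of Theorem 2

Put $a=1-\eta\mu$, and run the algorithm with two noise arrays $\xi,\xi'$. By (3), the difference of the iterates satisfies

$$
d_{t+1}=J_t\{A_td_t-\eta\sigma(\xi_t-\xi_t')\},
$$

where $J_t\in\mathcal J_\kappa$ and $A_t$ is diagonal with entries in $[0,a]$. Therefore

$$
d_{i,T}=-\eta\sigma\sum_{l<T}c_l(\xi-\xi')_{T-1-l}.
$$

Here $c_0$ is row $i$ of $J_{T-1}$ and $c_{l+1}=c_lA_{T-1-l}J_{T-2-l}$. These rows are nonnegative, with $\|c_l\|_1\le a^l$ and $\|c_0\|_2^2\le\kappa/\Delta$. Lemma 1(i) and induction give

$$
\|c_l\|_2\le a^l\Big\{\beta^l\sqrt{\kappa/\Delta}+\frac{\kappa}{(1-\beta)\sqrt m}\Big\}.
$$

This bound holds for every pair of arrays. Since $1-a^2\ge\eta\mu$, the endpoint is a Lipschitz function of the noise, with squared constant at most

$$
2\eta^2\sigma^2\Big\{\frac{\kappa}{(1-\beta^2)\Delta}+\frac{\kappa^2}{(1-\beta)^2\eta\mu m}\Big\}.
$$

The Poincaré inequality completes the proof. ∎

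### B.3 Sharpness of the threshold

Let the graph have diameter $d$, and fix a root. Let each client average $k$ fixed neighbors, chosen so that every non-root client includes a neighbor closer to the root. This linear rule $J$ is $(\Delta/k)$-diffuse.

From any position, the walk with kernel $J$ visits the root within $d$ steps with probability at least $k^{-d}$. Every block of $d+1$ lags therefore contains a lag at which the root has weight at least $k^{-d}/(d+1)$. Take a fixed quadratic objective and unit-variance noise. For small $\eta$ and large $T$, summing over order $1/\{\eta(d+1)\}$ blocks gives

$$
\operatorname{Var}(\theta_{i,T})\ge c\sigma^2\eta\,k^{-2d}(d+1)^{-3}.
$$

For fixed $\Delta\ge3$, a random $\Delta$-regular graph has $d=(1+o(1))\log_{\Delta-1}m$ with probability tending to one (Bollobás and Fernandez de la Vega, 1982). If $k<\sqrt{\Delta-1}$, the lower bound is $\sigma^2\eta\,m^{-\alpha-o(1)}$ with $\alpha<1$.

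## Appendix C. The harness and its response to an attack

### C.1 Proof of (4)

Let $B_0$ be the Byzantine set. Put $B_{n+1}=B_0\cup A_n$, where $A_n$ contains the clients with more than $b$ neighbors in $B_n$. These sets increase to $B$.

Suppose $|B_n|\le2f$. Then $(W\mathbf 1_{B_n})_i-|B_n|/m\ge\gamma/2$ for $i\in A_n$. Hence

$$
|A_n|\gamma^2/4\le\lambda^2|B_n|\le2\gamma^2f/9 .
$$

So $|A_n|\le f$, and $|B_{n+1}|\le2f$. ∎

### C.2 Representing the attack by a diffuse rule

Give each $j\in B$ a fictitious iterate. It follows (2), with $r_j=0$ and noise as in Assumption 2, and it uses the fictitious values of its neighbors in $B$. Now $y_t$ is defined at all $m$ clients. Fix one coordinate.

For $i\notin B$, let $\Phi_i^\pm(y)$ be the trimmed mean after the values from $B$ are replaced by $\pm\infty$. Client $i$ has at most $b$ neighbors in $B$, so each of these is an average of $\Delta-2b$ order statistics of the other neighbors. By monotonicity, the client's actual output equals

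$$
\alpha_{i,t}\Phi_i^+(y_t)+(1-\alpha_{i,t})\Phi_i^-(y_t)
$$

for an $\mathcal F_{t+1}$-measurable $\alpha_{i,t}\in[0,1]$. Freeze this number and put $\Psi_{t,i}=\alpha_{i,t}\Phi_i^++(1-\alpha_{i,t})\Phi_i^-$. For $i\in B$ put $\Psi_{t,i}=\Phi_i$.

Then $\theta_{t+1}=\Psi_t(y_t)$. The map $\Psi_t$ is $\kappa$-diffuse and positively homogeneous. It agrees with $\Phi$ at every client without a neighbor in $B$.

For $a\in(0,1]$ and $n_t=\xi_t+\tau\zeta$, define the unattacked and attacked harnesses by $X_0=Z_0=0$ and

$$
X_{t+1}=\Phi(Y_t),\quad Y_t=aX_t-n_t,\qquad Z_{t+1}=\Psi_t(aZ_t-n_t).
$$

Their consensus increments are

$$
v_t=\bar X_{t+1}-a\bar X_t,\qquad \tilde v_t=\bar Z_{t+1}-a\bar Z_t .
$$

The law of $(X,Y)$ is invariant under graph automorphisms. Assumption 1 implies $\rho<1$. All constants below are uniform in $a$.

### C.3 Fluctuations without an attack

**Lemma C.1.** *We have $\mathbb E\|X_t^\perp\|_2^2+\mathbb E\|Z_t^\perp\|_2^2\le Cm$, and $\mathbb E\,\omega_i(Y_t)^2\le C$ for every $i$. For deterministic finitely supported weights $w_t$,*

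$$
\Big\|\sum_tw_tv_t\Big\|_{L^2}\le\frac C{\sqrt m}\big(\|w\|_2+\tau\|w\|_1\big). \tag{C.1}
$$

*Proof.* Lemma 1(iii) gives $\|X_{t+1}^\perp\|_2\le\rho(\|X_t^\perp\|_2+\|n_t\|_2)$, and likewise for $Z$. This proves the first bound. The second follows from (A.1) and transitivity.

For two noise arrays, the difference of the harnesses satisfies $d_{t+1}=J\{ad_t-(n_t-n_t')\}$ with $J\in\mathcal J_\kappa$. Consequently

$$
v_t-v_t'=uJ\{ad_t^\perp-(n_t-n_t')\}.
$$

Since $0\le uJ\le\kappa u$, Lemma 1(iii) yields

$$
|v_t-v_t'|\le\kappa m^{-1/2}\sum_{l\ge0}\rho^l\|n_{t-l}-n_{t-l}'\|_2 .
$$

Thus $\sum_tw_tv_t$ has Lipschitz constant $C\|w\|_2/\sqrt m$ in $\xi$ and $C\tau\|w\|_1/\sqrt m$ in $\zeta$. It is an odd function of symmetric inputs, so its mean is zero. The Poincaré inequality gives (C.1). ∎

### C.4 The effect of the attack

**Proposition C.2.** *With $D_t=Z_t-X_t$,*

$$
\mathbb E\|D_t^\perp\|_2^2\le C|B|,\qquad \mathbb E|\tilde v_t-v_t|\le C|B|/m .
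$$

*Proof.* Assume $B\ne\emptyset$. For $r\ge0$, let $U_r$ be the set of clients within distance $r+1$ of $B$, and let $U_{-1}=\emptyset$. The shells $S_r=U_r\setminus U_{r-1}$ partition the clients, and $|S_r|\le C|B|\Delta^r$.

*Step 1: the disturbance decays with distance.* Put $\phi_t=\Psi_t(Y_t)-\Phi(Y_t)$. It is supported on $U_0$, and $|\phi_{t,i}|\le\omega_i(Y_t)$. Lemma C.1 gives $\mathbb E\|\phi_t\|_2^2\le C|B|$.

Applying (3) to $\Psi_t$ gives $D_{t+1}=a\tilde J_tD_t+\phi_t$ with $\tilde J_t\in\mathcal J_\kappa$. Hence

$$
D_s=\sum_{l=0}^{s-1}D_{s,l},\qquad D_{s,l}=a^l\tilde J_{s-1}\cdots\tilde J_{s-l}\phi_{s-1-l}.
$$

The vector $D_{s,l}$ is supported on $U_l$, and $\|D_{s,l}^\perp\|_2\le\rho^l\|\phi_{s-1-l}\|_2$. Minkowski's inequality proves the first assertion.

If $i\notin U_{r-1}$, the terms with $l\le r-2$ vanish at all neighbors of $i$. Applying (A.1) to the remaining terms gives

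$$
\mathbb E\sum_{i\in S_r}\omega_i(D_s)^2\le C|B|\rho^{2r}. \tag{C.2}
$$

*Step 2: the linearization error is quadratic.* Almost surely $Y_s$ has no ties. Let $J_s\in\mathcal J_\kappa$ be the Jacobian of $\Phi$ at $Y_s$. It depends only on the unattacked harness. Define

$$
R_s=D_{s+1}-aJ_sD_s=a(\tilde J_s-J_s)D_s+\phi_s .
$$

Then $|R_{s,i}|\le\omega_i(D_s)+|\phi_{s,i}|$. Let $q'=q/(q-1)\in(1,2]$.

For $i\notin U_0$ we have $\Psi_{s,i}=\Phi_i$. So $R_{s,i}=0$ unless adding $aD_s$ changes the order of the neighbor values. This requires two of those values to lie within $\omega_i(D_s)$ of each other. The vector $D_s$ is $\mathcal F_s$-measurable, and $\xi_s$ is independent of $\mathcal F_s$. The conditional probability of a change of order is therefore at most $K\Delta^2\omega_i(D_s)$, and

$$
\mathbb E\big[|R_{s,i}|^{q'}\mid\mathcal F_s\big]\le\omega_i(D_s)^{q'}\min\{1,C\omega_i(D_s)\}\le C\omega_i(D_s)^2 .
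$$

For $i\in U_0$ use $|R_{s,i}|^{q'}\le1+|R_{s,i}|^2$. Together with (C.2), these bounds give, for every $r\ge0$,

$$
\mathbb E\sum_{i\in S_r}|R_{s,i}|^{q'}\le C|B|\rho^{2r}. \tag{C.3}
$$

*Step 3: each client has influence of order $1/m$.* Iterating $D_{s+1}=aJ_sD_s+R_s$ gives

$$
\tilde v_t-v_t=\sum_{s\le t}c_{t,s}R_s,\qquad c_{t,t}=u,\qquad c_{t,s}=a^{t-s}u(J_t-I)J_{t-1}\cdots J_{s+1}\quad(s<t).
$$

The row $u(J_t-I)$ sums to zero, so Lemma 1(iii) gives $\|c_{t,s}\|_2\le C\rho^{t-s}m^{-1/2}$.

Choose $q_1>q$ with $\kappa\lambda^{2/q_1}<1$. Lemma 1(ii) gives $\|c_{t,s}\|_{q_1}\le Cm^{1/q_1-1}$. Interpolating between these norms yields $\|c_{t,s}\|_q\le C\rho_1^{t-s}m^{1/q-1}$ for some $\rho_1<1$. By transitivity, all entries of $c_{t,s}$ have the same law. Therefore

$$
\mathbb E|c_{t,s}(i)|^q\le(C\rho_1^{t-s}/m)^q\qquad\text{for every }i. \tag{C.4}
$$

*Step 4: summation.* Apply Hölder's inequality jointly over the probability space and the clients of one shell. No independence between $c_{t,s}$ and $R_s$ is needed. By (C.3) and (C.4),

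$$
\mathbb E\sum_{i\in S_r}|c_{t,s}(i)R_{s,i}|
\le\frac{C\rho_1^{t-s}}m\big(|B|\Delta^r\big)^{1/q}\big(|B|\rho^{2r}\big)^{1/q'}
=\frac{C|B|}m\,\rho_1^{t-s}\big(\Delta\rho^{2(q-1)}\big)^{r/q}.
$$

Assumption 1 makes the right side summable over $r$ and $s$. ∎

## Appendix D. Strongly convex objectives

### D.1 Proof of Theorem 3

Construct the harnesses of Appendix C in each coordinate, with $a=1$. For an array $x=(x_j)_{j\le m}$ of vectors, write $\|x\|_{\rm av}^2=m^{-1}\sum_j|x_j|^2$. Put

$$
\Gamma=\sigma\big(\eta+\sqrt{\eta/m}+\tau/\sqrt m+|B|/m\big)+\delta,
$$

and define

$$
e_t=\theta_t-\eta\sigma Z_t,\qquad d_{j,t}=\nabla F(\theta_{j,t})-\nabla F(\bar\theta_t)+r_{j,t}.
$$

By homogeneity and (3), in each coordinate there is $J\in\mathcal J_\kappa$ with

$$
e_{t+1}=J\{e_t-\eta\nabla F(\bar\theta_t)\mathbf 1-\eta d_t\}.
$$

Lemma 1(iii) and $0\le uJ\le\kappa u$ give

$$
\|e_{t+1}^\perp\|_{\rm av}\le\rho\|e_t^\perp\|_{\rm av}+\eta\|d_t\|_{\rm av}, \tag{D.1}
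$$

$$
\bar\theta_{t+1}=\bar\theta_t-\eta\nabla F(\bar\theta_t)+\eta\sigma\tilde v_t+\psi_t,\qquad
|\psi_t|\le\kappa\big(\|e_t^\perp\|_{\rm av}+\eta\|d_t\|_{\rm av}\big). \tag{D.2}
$$

Let $z_0=0$ and $z_{t+1}=(1-\eta\mu)z_t+\eta\sigma v_t$. By (C.1), $\mathbb E|z_t|\le C\Gamma$. Set

$$
x_t=\bar\theta_t-\theta^\star-z_t,\qquad A_t=\mathbb E|x_t|,\qquad E_t=\mathbb E\|e_t^\perp\|_{\rm av}.
$$

Lemma C.1 gives $\mathbb E\|\theta_t^\perp\|_{\rm av}\le E_t+C\eta\sigma$. For $\ell_0\le1$, smoothness and the hypothesis on $r_t$ then give

$$
\mathbb E\,\mathrm{Err}_t\le A_t+E_t+C\Gamma,\qquad \mathbb E\|d_t\|_{\rm av}\le\ell_0A_t+C(E_t+\Gamma). \tag{D.3}
$$

Equation (D.2) can be written as

$$
x_{t+1}=x_t-\eta\{\nabla F(\theta^\star+z_t+x_t)-\nabla F(\theta^\star+z_t)\}-\eta\{\nabla F(\theta^\star+z_t)-\mu z_t\}+\eta\sigma(\tilde v_t-v_t)+\psi_t .
$$

For $\eta\le1/L$, a gradient step contracts by the factor $1-\eta\mu$. The second expression in braces has norm at most $2L|z_t|$. Proposition C.2 and (D.1)–(D.3) therefore yield

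$$
A_{t+1}\le(1-\eta\mu+\eta\kappa\ell_0)A_t+C_1E_t+C\eta\Gamma,
$$

$$
E_{t+1}\le(\rho+C\eta)E_t+\eta\ell_0A_t+C\eta\Gamma .
$$

Take $M=\max\{1,2C_1/(1-\rho)\}$. Then choose $\ell_0\le\mu/\{2(\kappa+M)\}$, and choose $\eta_0\le1/L$ with $(1+\rho)/2+C\eta_0\le1-\eta_0\mu/2$. It follows that

$$
A_{t+1}+ME_{t+1}\le(1-\eta\mu/2)(A_t+ME_t)+C\eta\Gamma .
$$

Since $A_0=|\theta_0-\theta^\star|$ and $E_0=0$, iteration and (D.3) complete the proof. ∎

### D.2 Proof of Corollary 4

We use the following bound of Rio (2009). The standardized sum of $N$ i.i.d. real variables with kurtosis at most $K_4$ is within $C\sqrt{K_4/N}$ of the standard normal law in quadratic Wasserstein distance.

Put $\sigma=s/\sqrt N$. Couple each coordinate optimally with a Gaussian, independently across clients. This gives

$$
\nabla\widehat F_j(\theta^\star)=\sigma\zeta_j+r_j^0,\qquad \mathbb E|r_j^0|^2\le Cs^2/N^2,
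$$

where each coordinate of $\zeta_j$ is centered Gaussian with variance at most one. For Gaussian sample gradients, $r_j^0=0$. Assumption 2 holds with $\tau=1$ and

$$
r_{j,t}=r_j^0+\big[(\nabla\widehat F_j-\nabla F)(\theta_{j,t})-(\nabla\widehat F_j-\nabla F)(\theta^\star)\big].
$$

Multiply the bracket by $\mathbf 1_{\mathcal E}$. The modified algorithm agrees with the original one on $\mathcal E$. It satisfies the hypotheses of Theorem 3 with $\delta=Cs/N$, and with $\delta=0$ in the Gaussian case. ∎

## Appendix E. Proof of Theorem 5

With $a=1-\eta h$, we have exactly $\theta_t-\theta^\star\mathbf 1=\eta\sigma Z_t$. Proposition C.2 gives

$$
\mathbb E|\bar D_T|\le C|B|/(m\eta),\qquad m^{-1}\mathbb E\|D_T^\perp\|_2^2\le C|B|/m .
$$

At a uniform client, both contributions vanish under the stated normalizations, and the client lies outside $B$ with probability tending to one. It suffices to treat $X_{i,T}=X_{i,T}^\perp+\bar X_T$ for a fixed $i$.

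*The local part.* Let $X_t^{(k)}$ be the unattacked harness at time $t$, restarted from zero at time $\max(t-k,0)$. Lemma 1(iii), Lemma C.1 and transitivity give

$$
\|X_{i,T}^\perp-X_{i,T}^{(k)}\|_{L^2}\le C\rho^k+C\sqrt{k/m}. \tag{E.1}
$$

For fixed $k$, the variable $X_{i,T}^{(k)}$ depends only on a ball of radius $k$, which is eventually a tree. It is also continuous in $a$, in $L^2$. Comparing two values of $k$ in (E.1) and passing to the limit shows that $(\mathcal H_k)$ is Cauchy in $L^2$. Moreover $X_{i,T}^{(k)}\Rightarrow\mathcal H_k$.

*Finite memory for the consensus part.* We have $\bar X_T=\sum_{t<T}w_tv_t$ with $w_t=a^{T-1-t}$, and $\eta\|w\|_2^2\to1/(2h)$. Define

$$
v_t^{(k)}=\frac1m\sum_j\chi_{j,t},\qquad \chi_{j,t}=\Phi_j(aX_t^{(k)}-\xi_t)-aX_{j,t}^{(k)} .
$$

The gradient of $v_t$ in $\xi_{t-l}$ is $-G_{t,l}$, where

$$
G_{t,0}=uJ_t,\qquad G_{t,l}=a^lu(J_t-I)J_{t-1}\cdots J_{t-l}\quad(l\ge1).
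$$

The gradient $-G_{t,l}^{(k)}$ of $v_t^{(k)}$ has the same form for $l\le k$, with the Jacobians of the restarted harness. It vanishes for $l>k$. Both gradients have norm at most $C\rho^l/\sqrt m$.

Fix $l\le k$. Each entry of either gradient is at most $2\kappa^{l+1}/m$ in absolute value. It is determined by boundedly many Jacobian rows at times $t-l,\dots,t$, with a bound depending on $l$ and $\Delta$.

At those times, the difference of the two harnesses has expected local oscillation at most $C\rho^{k-l}$, by Lemma 1(iii), (A.1) and transitivity. As in Step 2 of Proposition C.2, a given row therefore differs between the two harnesses with probability at most $C\rho^{k-l}$. Thus

$$
m\,\mathbb E\|G_{t,l}-G_{t,l}^{(k)}\|_2^2\le\min(C\rho^{2l},\,C_l\rho^k).
$$

Both $v_t$ and $v_t^{(k)}$ are centered, by oddness. The Poincaré inequality, Minkowski's inequality over $l$ and dominated convergence give

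$$
\Big\|\sum_tw_t(v_t-v_t^{(k)})\Big\|_{L^2}\le\varepsilon_k\|w\|_2/\sqrt m, \tag{E.2}
$$

where $\varepsilon_k\to0$ uniformly along the sequence of networks.

*The Gaussian limit.* Put

$$
S^{(k)}=\sqrt{\eta/m}\sum_{t=k}^{T-k-1}\sum_jw_t\chi_{j,t}.
$$

It differs from $\sqrt{m\eta}\sum_tw_tv_t^{(k)}$ by $O(k\sqrt\eta)$ in $L^2$. It is independent of $X_{i,T}^{(k)}$, which uses only the last $k$ rounds.

For fixed $k$, the summands are centered and have dependency neighborhoods of bounded size. The sums of their third and fourth absolute moments are $O(\sqrt{\eta/m})$ and $O(\eta/m)$. The variance of $S^{(k)}$ converges to $V_k/(2h)$, where $V_k$ is the sum of $\operatorname{Cov}(\chi_{o,0},\chi_{j,t})$ over all space-time points of the tree, computed with $a=1$.

For centered summands with bounded dependency neighborhoods, vanishing of these two moment sums and convergence of the variance imply a Gaussian limit (Ross, 2011, Section 3.2). Hence $S^{(k)}\Rightarrow\mathcal N(0,V_k/(2h))$.

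By (E.2), $\sqrt{V_k}$ is Cauchy, with limit $\sqrt V$. Letting $k\to\infty$ in (E.1) and (E.2) gives

$$
\big(X_{i,T}^\perp,\ \sqrt{m\eta}\,\bar X_T\big)\Rightarrow\big(\mathcal H,\ \sqrt{V/(2h)}\,\mathsf N\big)
$$

with independent components. Both stated limits follow.

*The lower bound on $V$.* The row $G_{t,0}$ sums to one, and $G_{t,l}$ sums to zero for $l\ge1$. Hence $\sum_j\partial\bar X_T/\partial\xi_{j,t}=-w_t$. Let $\varsigma$ be the location score of the innovation. Integration by parts gives

$$
\Big|\operatorname{Cov}\Big(\bar X_T,\sum_{j,t}w_t\varsigma(\xi_{j,t})\Big)\Big|=\|w\|_2^2 .
$$

By Cauchy–Schwarz, $\operatorname{Var}(\bar X_T)\ge\|w\|_2^2/(mI)$. Since (E.2) also gives $m\eta\operatorname{Var}(\bar X_T)\to V/(2h)$, we obtain $V\ge1/I$. ∎

## Appendix F. Proof of Theorem 6

Put $a=1-\eta h$, $\Lambda=\log(mT)$ and $\Delta=2b+1$. In this appendix all constants are absolute. After changing the sign of the noise,

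$$
\theta_{i,T}-\theta^\star=a^T(\theta_0-\theta^\star)+\eta\sigma X_{i,T},\qquad X_{t+1}=\Phi(Y_t),\quad Y_t=aX_t+\xi_t,\quad X_0=0 .
$$

The variable $X_{i,T}$ is centered by symmetry. Run the Markov chain $(Y_t)$ up to time $T$, and let $J_t$ be the Jacobian of $\Phi$ at $Y_t$. Write $\varphi$ for the standard normal density and $\operatorname{osc}x=\max x-\min x$.

*Step 1: the clients stay close together.* Define $M_i(x)$ by

$$
\sum_{j\sim i}\mathbb P\{x_j+\xi_j\le M_i(x)\}=\Delta/2 .
$$

Suppose $\operatorname{osc}x\le1$. Then $|M_i(x)-x_j|\le1$ for all $j$. Row $i$ of the Jacobian of $M$ is stochastic and proportional to $\varphi(M_i(x)-x_j)$ on the neighbors of $i$. Integrating along the segment from $0$ to $x$ gives $M(x)=Jx$ with $J\in\mathcal J_{\sqrt e}$. For such matrices, Lemma 1(iii) applies with $\rho\le0.9$ once $m_0$ is large.

Put $\varepsilon=C\sqrt{\Lambda/\Delta}$. Conditionally on the past, if $\operatorname{osc}X_t\le1$, Hoeffding's inequality gives

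$$
|X_{i,t+1}-M_i(aX_t)|\le\varepsilon \tag{F.1}
$$

outside probability $e^{-20\Lambda}$.

Suppose (F.1) has held at all clients up to time $t$. Then $X_{t+1}$ is a sum of these errors, propagated by matrices $aJ$ with $J\in\mathcal J_{\sqrt e}$. The error of age $l$ contributes oscillation at most $2\varepsilon\min(1,\rho^l\sqrt m)$. Hence

$$
\operatorname{osc}X_{t+1}\le C\varepsilon\log m\le C/\Lambda\le1 .
$$

By induction and a union bound, outside probability $e^{-15\Lambda}$ we have $\operatorname{osc}X_t\le1$ for all $t\le T$, and every median of round $t$ lies within $2$ of $a\bar X_t$.

*Step 2: central gaps and column sums.* Fix a round $t$. For $j\sim i$, let $I_{ij}$ be the interval between the two middle values of $\{Y_{l,t}:l\sim i,\ l\ne j\}$. The median at $i$ lies in $I_{ij}$ whatever the value of $Y_{j,t}$. It equals $Y_{j,t}$ exactly when $Y_{j,t}\in I_{ij}$.

Put $g=C_0\Lambda/\Delta$. Cover the points within $3$ of $a\bar X_t$ by consecutive cells of length $g/3$. When $\operatorname{osc}X_t\le1$, a given cell misses all $2b$ values with conditional probability at most $e^{-cg\Delta}$. For large $C_0$, Step 1 and a union bound show that all $|I_{ij}|\le g$ in all rounds, outside probability $e^{-10\Lambda}$.

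Next, condition on the past and on a value of $Y_{j,t}$ within $2$ of $a\bar X_t$. There are no four-cycles, so the events $\{(J_t)_{ij}=1\}$ for $i\sim j$ depend on disjoint sets of innovations and are independent. Each says that a sum of $2b$ independent Bernoulli variables equals $b$. When $\operatorname{osc}X_t\le1$, their parameters are bounded away from $0$ and $1$, so each event has probability at most $C/\sqrt\Delta$.

By Chernoff's bound, column $j$ of $J_t$ has sum at most $C\sqrt\Delta$, outside probability $e^{-\sqrt\Delta}$. On the event of Step 1, more distant values of $Y_{j,t}$ are never medians. Cauchy–Schwarz therefore gives, outside probability $e^{-10\Lambda}$,

$$
\|\pi J_t\|_2\le C\Delta^{1/4}\|\pi\|_2\qquad\text{for all }\pi\text{ and all }t<T. \tag{F.2}
$$

*Step 3: the next round hides the selected neighbor.* For $1\le t<T$, define the stochastic matrix

$$
Q_t=\mathbb E[J_t\mid Y_{t-1},Y_{t+1}] .
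$$

Fix $j$. Condition on $Y_{t-1}$, on $Y_{t+1}$ and on the coordinates of $Y_t$ other than $j$. Let $\operatorname{med}_i(y)$ be the median at $i$ when $Y_{j,t}=y$. The conditional density of $Y_{j,t}$ is $\varphi(y-aX_{j,t})R(y)$, where

$$
R(y)=\frac{\ell(y)}{\int\varphi(y'-aX_{j,t})\ell(y')\,dy'},\qquad
\ell(y)=\prod_{i\sim j}\varphi\big(Y_{i,t+1}-a\operatorname{med}_i(y)\big).
$$

The event $A=\{\max_{i\sim j}|I_{ij}|\le g\}$ is determined by the conditioning. Since $2\varphi\le1$,

$$
\mathbb P\big\{(J_t)_{ij}=1,\ A,\ R(Y_{j,t})\le2\ \big|\ Y_{t-1},Y_{t+1}\big\}\le g. \tag{F.3}
$$

We next bound the probability that $R(Y_{j,t})>2$. On $A$, changing $Y_{j,t}$ moves the vector of medians by at most $\sqrt\Delta\,g$ in Euclidean norm. For a standard Gaussian vector $\xi$ and a fixed vector $d$,

$$
\mathbb E\prod_i\{\varphi(\xi_i)/\varphi(\xi_i+d_i)\}^n=e^{n(n+1)\|d\|_2^2/2}.
$$

Jensen's inequality for $x\mapsto x^{-n}$ then gives, on $A$,

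$$
\mathbb E[R(Y_{j,t})^n\mid Y_{t-1},Y_t]
\le\int\varphi(y'-aX_{j,t})\,\mathbb E\Big[\frac{\ell(Y_{j,t})^n}{\ell(y')^n}\,\Big|\,Y_{t-1},Y_t\Big]dy'
\le e^{n(n+1)\Delta g^2/2}.
$$

Take $n=30\Lambda$. The exponent is at most $C\Lambda^4/\Delta\le C/\Lambda$. Markov's inequality gives $\mathbb P\{A,\ R(Y_{j,t})>2\}\le e^{-20\Lambda}$.

The event $A^c\cup\{R(Y_{j,t})>2\}$ thus has probability at most $2e^{-10\Lambda}$. Its conditional probability given $Y_{t-1},Y_{t+1}$ exceeds $g$ with probability at most $2e^{-10\Lambda}/g$. Combining this with (F.3) and taking a union bound over $j$ and $t$, we obtain

$$
Q_t\in\mathcal J_{2C_0\Lambda}\qquad\text{for all }1\le t<T, \tag{F.4}
$$

outside probability $e^{-7\Lambda}$.

*Step 4: conditioning on alternate rounds.* Decompose $X_{i,T}$ into martingale differences over rounds, and apply the Gaussian Poincaré inequality to each. With $\mathbf e_i$ the $i$th coordinate row,

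$$
\operatorname{Var}(X_{i,T})\le\sum_{t<T}a^{2(T-1-t)}\,
\mathbb E\big\|\mathbb E[\mathbf e_iJ_{T-1}\cdots J_t\mid Y_0,\dots,Y_t]\big\|_2^2. \tag{F.5}
$$

By Jensen's inequality, each term can only increase if we also condition on $Y_{t+2},Y_{t+4},\dots$. By the Markov property, the skipped states $Y_{t+1},Y_{t+3},\dots$ are then independent. The law of each depends only on its two neighbors in time. The conditional expectation becomes the probability vector

$$
\pi_t=\mathbf e_i\cdots Q_{t+3}J_{t+2}Q_{t+1}J_t .
$$

It consists of consecutive pairs $Q_{s+1}J_s$, possibly preceded by one unpaired factor.

Both (F.2) and (F.4) hold outside probability $1/m$. On that event, Lemma 1(i) gives, for every probability vector $\pi$,

$$
\|\pi Q_{s+1}J_s\|_2\le C\Lambda\Delta^{1/4}\big(\lambda\|\pi\|_2+m^{-1/2}\big)\le\tfrac12\|\pi\|_2+C\Lambda\Delta^{1/4}m^{-1/2}.
$$

The last step uses $\Lambda\Delta^{1/4}\lambda\le3\Lambda^{-1/4}$ and $m\ge m_0$. On the exceptional event we use $\|\pi_t\|_2\le1$. Therefore

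$$
\mathbb E\|\pi_t\|_2^2\le C2^{-(T-t)}+C\Lambda^2\sqrt\Delta/m\le C2^{-(T-t)}+C\Delta/m .
$$

Substituting into (F.5) and using $1-a^2\ge\eta h$ gives

$$
\operatorname{Var}(X_{i,T})\le C\Big\{1+\frac{\Delta}{\eta hm}\Big\}.
$$

Multiplying by $\eta^2\sigma^2$ proves the theorem. ∎
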